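# Robust Model Selection with Few Bootstrap Samples and Many Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Selection criteria that combine MM-estimators with the fast and robust bootstrap are known to be consistent when the number $p$ of covariates is fixed and bootstrap expectations are exact. Here they are studied when computed from $B$ bootstrap samples of size $m$ shared by all models. A sufficient condition for consistency is obtained for every $B\ge1$, without symmetry or moments of the errors. It allows $p\gg n$, provided that the covariates are sub-Gaussian, the nonzero coefficients are not too small, and the models have at most $K$ terms with $(K\log np)^3=o(m)$.

The condition is sharp in the following sense. Take the unpenalized criterion with fixed $B$, $K=n^{o(1)}$, $n^a$ inactive covariates and $m=n^\mu$. The worst-case boundary of consistency is $B\min(\mu,1-\mu)=2a$ if the errors are independent of the covariates, and $B\min(\mu/2,1-\mu)=2a$ if they may be heteroscedastic. With the best $\mu$, therefore, $B>4a$ and $B>6a$ samples suffice respectively, and neither constant can be lowered. For a Gaussian design and $m\ge n^{1/2+c}$ the asymptotic probability of correct selection is also found. For fixed $p$, one bootstrap sample and two moments of the covariates are enough.

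*Key words:* Model selection, robustness, bootstrap, high-dimensional regression.

*MSC:* 62J05, 62F35, 62F40

## 1 Introduction

Regression models are often compared through estimates of their prediction error. If the data may contain outliers, both the fits and the loss that measures this error should be robust. Robust fits are expensive, so it matters how many resamples the comparison requires, especially when there are many covariates.

For least squares, Shao (1996) showed that the bootstrap selects consistently if the size $m$ of the bootstrap samples diverges and is $o(n)$. Müller and Welsh (2005) introduced a robust version with a bounded loss, a penalty $\delta$ per parameter and $m=o(\sqrt n)$. Salibian-Barrera and Van Aelst (2008) made it feasible for larger problems through the fast and robust bootstrap (FRB) of Salibian-Barrera and Zamar (2002). Their Theorem 1 states consistency when $m=o(n)$ and $\delta=o(n/m)$. Its proof takes the covariance of the estimator to be proportional to the inverse Gram matrix, and they conjecture that this is unnecessary. Müller and Welsh (2009) treat generalized linear models with a bias-adjusted bootstrap, under a monotonicity condition on a trace. Recently, Huang, Muller and Tarr (2026) proved consistency when the weights of one MM-fit are reused for all models.

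These theorems keep $p$ fixed and use exact bootstrap expectations, that is, $B=\infty$. In this paper we remove both restrictions for the criteria of Salibian-Barrera and Van Aelst. For sparse models with sub-Gaussian covariates and sufficiently large coefficients, we give one explicit condition on $(m,B,\delta,p)$ that implies consistency. The covariates may be correlated, and the errors may be asymmetric and heteroscedastic.

We then show, in designs built from independent Gaussian variables, that the condition reflects three real causes of over-fitting. First, the bootstrap acts as a random penalty of order $n/m$, which may happen to be small. Second, an inactive covariate can repair part of the error in the other bootstrapped coefficients. Third, under heteroscedasticity the linear correction in the FRB changes from one model to the next. The last two effects become worse as $m$ decreases. As a result, for fixed $B$ and polynomially many covariates, the best exponent of $m$ for the unpenalized criterion is $1/2$ for errors independent of the covariates and $2/3$ in general.

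Several ingredients have precedents. Penalties of order $\log p$ are due to Foster and George (1994) and Chen and Chen (2008). Selection by a limited number of data splits is studied by Shao (1993) and Yang (2007), and in high dimensions by Feng and Yu (2019) and Wieczorek and Lei (2022). Student's distribution arises from a few resamples in the cheap bootstrap of Lam (2022). We localize the nonconvex loss through uniform convergence of its Hessian, as in Mei, Bai and Montanari (2018). Bounding small-ball probabilities by characteristic functions goes back to Esseen (1966).

Section 2 defines the criteria and Section 3 recalls the FRB. Section 4 states the results, Section 5 gives analytical examples and Section 6 concludes. All proofs of the theorems are in the Appendix.

## 2 Definitions

Let $(y_i,x_i)$, $1\le i\le n$, be independent copies of $(y,x)$, where
$$y=x^\top\beta+\sigma e,\tag{1}$$
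$x\in\mathbb R^p$ and $x_1=1$. The dimension and the distribution may change with $n$.

A model is a set $\alpha\subset\{1,\dots,p\}$ containing $1$, and $p_\alpha$ is its size. The true model is $\alpha_0=\{1\}\cup\{j:\beta_j\ne0\}$, and a model is *correct* if it contains $\alpha_0$. We write $s=p_{\alpha_0}$, and $q=p-s\ge1$ for the number of inactive covariates. Let $\beta_*$ be the minimum of $1$ and the numbers $|\beta_j|/\sigma$, $j\in\alpha_0\setminus\{1\}$. The candidates form a nonrandom collection $\mathcal A\ni\alpha_0$ of models of size at most $K$, for instance all of them.

Let $\rho$ be a bounded loss, $\psi=\rho'$ and $w(t)=\psi(t)/t$, with $w(0)=\psi'(0)$. Given a scale estimate $\hat\sigma$ common to all models, put
$$L_\alpha(b)=\sum_{i=1}^n\rho\Big(\frac{y_i-x_{\alpha i}^\top b}{\hat\sigma}\Big).$$
The MM-estimator $\hat\beta_\alpha$ (Yohai, 1987) satisfies
$$\sum_{i=1}^n\psi(r_{\alpha i})x_{\alpha i}=0,\qquad r_{\alpha i}=(y_i-x_{\alpha i}^\top\hat\beta_\alpha)/\hat\sigma.\tag{2}$$

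Draw $B$ independent samples of size $m\le n$ with replacement from the data, and use the same samples for every model. Let $\operatorname{ave}$ denote the average over them. For $B=\infty$ it denotes the bootstrap expectation $E_*$. With $\hat\beta_\alpha^{R*}$ as in Section 3, the criteria are
$$Q^{\rm pe}(\alpha)=\operatorname{ave}L_\alpha(\hat\beta^{R*}_\alpha),\qquad Q^{\rm ppe}(\alpha)=Q^{\rm pe}(\alpha)+L_\alpha(\hat\beta_\alpha)+\delta p_\alpha.\tag{3}$$
Up to the common factor $\hat\sigma^2/n$, these are the criteria of Salibian-Barrera and Van Aelst (2008).

We write $Q$ for either one, with $\nu=1$, $\delta=0$ for $Q^{\rm pe}$ and $\nu=2$, $\delta\ge0$ for $Q^{\rm ppe}$. Let $\hat\alpha$ minimize $Q$ over $\mathcal A$. Consistency means that $P(\hat\alpha=\alpha_0)\to1$, where $P$ covers both the data and the resampling. All of $K,m,B,\delta$ may depend on $n$, and
$$\lambda=n/m,\qquad\Lambda=K\log(np).$$

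## 3 Fast and robust bootstrap

The FRB resamples the observations together with their residuals, computes one weighted least squares fit, and applies a linear correction. With stars marking resampled quantities, the result can be written as
$$\hat\beta_\alpha^{R*}=\hat\beta_\alpha+\hat\sigma\,\hat H_\alpha^{-1}\hat W_\alpha\,(W_\alpha^*)^{-1}\frac1m\sum_{i=1}^m\psi(r_{\alpha i}^*)x_{\alpha i}^*.\tag{4}$$
Here $\hat H_\alpha$ and $\hat W_\alpha$ are the sample means of $\psi'(r_{\alpha i})x_{\alpha i}x_{\alpha i}^\top$ and $w(r_{\alpha i})x_{\alpha i}x_{\alpha i}^\top$, and $W^*_\alpha$ is the mean of the latter over the bootstrap sample. The correction is $\hat H_\alpha^{-1}\hat W_\alpha$. If an inverse in (4) does not exist, $\hat\beta_\alpha^{R*}\in\mathbb R^{p_\alpha}$ may be defined arbitrarily.

## 4 Consistency

The letters $c,C$ denote positive constants that do not depend on $n$. We use the following assumptions.

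**(A1)** $\rho$ is even, nonconstant, and constant outside a bounded interval, with $\rho(0)=0$. Moreover, $\rho''$ is Lipschitz and $w$ is nonincreasing on $[0,\infty)$.

**(A2)** Almost surely, $E[\rho(e-t)-\rho(e)\mid x]\ge c\min(t^2,1)$ for all $t$. For constants $0<\kappa_-\le\kappa_+$,
$$\kappa_-\le\frac{E[\psi(e)^2\mid x]}{2E[\psi'(e)\mid x]}\le\kappa_+.$$

**(A3)** $\hat\sigma/\sigma-1=O_p(n^{-1/2})$. Uniformly over correct $\alpha\in\mathcal A$, $\hat\beta_\alpha$ solves (2) and $L_\alpha(\hat\beta_\alpha)\le L_\alpha(\beta_\alpha)+o_p(n)$, where $\beta_\alpha$ is the restriction of $\beta$ to $\alpha$.

**(A4)** For every unit vector $v$ with at most $2K$ nonzero entries, $E(x^\top v)^2\ge c$ and $E\exp\{c(x^\top v)^2\}\le2$.

**(A5)** $\Lambda^3=o(m)$ and $s(\lambda+\delta)+\Lambda=o(n\beta_*^2)$.

Tukey's biweight satisfies (A1). Global minimizers of $L_\alpha$ satisfy the second part of (A3). Nothing is assumed about the fits of incorrect models.

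We speak of the *proportional case* if $E[w(e)\mid x]=\gamma E[\psi'(e)\mid x]$ for a nonrandom $\gamma$. This includes all errors that are independent of the covariates. Define
$$\Delta=\begin{cases}\sqrt n\,\Lambda^{3/2}/m+n\Lambda^2/m^2&\text{in the proportional case,}\\ n(\Lambda/m)^{3/2}&\text{otherwise,}\end{cases}$$
and
$$I_n(t)=\theta\delta+\frac B2\log\Big(1+\frac{2\kappa_-\theta\lambda}{B}\Big),\qquad\theta=\frac{t}{2\nu\kappa_+(1+\Delta)}.\tag{5}$$
For $B=\infty$ the second term is $\kappa_-\theta\lambda$.

**Theorem 1** *Assume (A1)–(A5) and let $1\le B\le\infty$. If $I_n(t)-\log q\to\infty$ for some fixed $t\in(0,1)$, then $P(\hat\alpha=\alpha_0)\to1$.*

To examine sharpness we use two designs. In both, $\mathcal A$ contains every model $\alpha_0\cup\{j\}$. The variables $g_j$, $j\notin\alpha_0$, are independent standard normal, and independent of the other variables in the construction.

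**(G)** The error has a fixed distribution and is independent of $x$, and $x_j=g_j$ for $j\notin\alpha_0$. We then take $\kappa_-=\kappa_+=\kappa=E\psi(e)^2/\{2E\psi'(e)\}$.

**(H)** $\alpha_0=\{1\}$, $K=2$, and $x_j=g_0+g_j$ for $j\ge2$, where $g_0=\pm1$ with equal probabilities. Given $g_0$, the error is centered normal. Its two variances are fixed so that $E[w(e)\mid g_0]/E[\psi'(e)\mid g_0]$ takes two different values.

Such variances exist, because the ratio exceeds $1$ and tends to $1$ as the variance tends to $0$. Design (H) satisfies (A4). It also satisfies (A2), since for a centered normal error $E\rho(e-t)$ increases in $|t|$ and has positive second derivative at $0$.

**Theorem 2** *Assume (A1)–(A5) and (G), with $\Lambda=n^{o(1)}$, $m\ge n^{1/2+c}$ and $1\le B\le\infty$. Then*
$$P(\hat\alpha=\alpha_0)=(1-\pi_n)^q+o(1),\qquad\pi_n=P\big(\nu\chi_1^2>\lambda\chi_B^2/B+\delta/\kappa\big),$$
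*where the chi-squared variables are independent and $\chi^2_B/B=1$ for $B=\infty$. In particular, the procedure is consistent if and only if $q\pi_n\to0$.*

**Remark 1** For $Q^{\rm pe}$, $\pi_n$ is the probability that a Student variable with $B$ degrees of freedom exceeds $\sqrt{n/m}$ in absolute value.

To compare the two theorems, let $I$ be $I_n(1)$ computed with $\Delta=0$. The bounds $c_te^{-x/(2t)}\le P(\chi_1^2>x)\le e^{-x/2}$, valid for $0<t<1$, and Jensen's inequality give $c_te^{-I/t}\le\pi_n\le e^{-I}$. Suppose that $q\to\infty$ in Theorem 2. Then correct selection has probability tending to $0$ if $\limsup I/\log q<1$. On the other hand, $\Delta\to0$ and $I_n(t)\ge tI/(1+\Delta)$ by concavity, so Theorem 1 applies if $\liminf I/\log q>1$. Its leading constant therefore cannot be improved.

The next result shows that the term $\Delta$ in (5) is also needed, in both of its forms.

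**Theorem 3** *Assume (A1)–(A5). Let $B$ be fixed and finite, $K=n^{o(1)}$, $q=n^{a+o(1)}$ and $m=n^{\mu+o(1)}$, with $a>0$ and $0<\mu\le1$. Parts (a) and (b) concern $Q^{\rm pe}$.*

*(a) In the proportional case the procedure is consistent if $B\min(\mu,1-\mu)>2a$. If $B\min(\mu,1-\mu)<2a$, then $P(\hat\alpha=\alpha_0)\to0$ under (G).*

*(b) In general the procedure is consistent if $B\min(\mu/2,1-\mu)>2a$. If $B\min(\mu/2,1-\mu)<2a$, then $P(\hat\alpha=\alpha_0)\to0$ under (H) when $\mu\le2/3$, and under (G) when $\mu>2/3$.*

*(c) The consistency statements also hold for $Q^{\rm ppe}$. If $\delta=n^{o(1)}$, so do the failures under (G) for $\mu<1/2$ and under (H) for $\mu<2/3$.*

**Remark 2** The best exponents are $\mu=1/2$ in (a) and $\mu=2/3$ in (b), which give consistency for $B>4a$ and $B>6a$. If $B<4a$, respectively $B<6a$, no exponent works over the whole class of distributions. By (c), a logarithmic penalty does not compensate for bootstrap samples that are too small.

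For fixed $p$ the assumptions can be weakened.

**Theorem 4** *Let $p$ and the distribution of $(y,x)$ be fixed, with $E\|x\|^2<\infty$. Assume (A1) and (A3). Suppose that $E\psi'(e)xx^\top$ and $E\psi(e)^2xx^\top$ are positive definite, and that $\inf_{\|u\|\ge r}E[\rho(e-x^\top u)-\rho(e)]>0$ for each $r>0$. If*
$$m\to\infty,\qquad\delta=o(n),\qquad n/m+\delta\to\infty,$$
*then $P(\hat\alpha=\alpha_0)\to1$ for every sequence $1\le B\le\infty$.*

**Remark 3** No structure is imposed on the covariance of $\hat\beta_\alpha$. Thus, for i.i.d. observations under these conditions, Theorem 4 confirms the conjecture of Salibian-Barrera and Van Aelst. It also removes the restriction $\delta=o(n/m)$, and it allows $m=n$ when $\delta\to\infty$.

## 5 Examples

### 5.1 Example – Asymmetric outliers

Let $\rho=1$ outside $[-c_0,c_0]$. Suppose that, given $x$, the error is with probability $1-\varrho(x)$ a centered normal variable $e_0$ of fixed variance. Otherwise it follows an arbitrary distribution, depending on $x$, on $\{|e|\ge M\}$ with $M>c_0$.

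Put $\phi(t)=E[\rho(e_0-t)-\rho(e_0)]$. The outliers contribute nothing to $E[\rho(e-t)-\rho(e)\mid x]$ when $|t|\le M-c_0$, and at least $-\varrho(x)$ otherwise. Hence (A2) holds if
$$\sup_x\frac{\varrho(x)}{1-\varrho(x)}<\phi(M-c_0).$$
Since $\psi,\psi'$ and $w$ vanish at the outliers, this is a proportional case with $\kappa_-=\kappa_+$.

### 5.2 Example – A scale estimate for $p>n$

When the full model cannot be fitted, one can take for $\hat\sigma$ the smallest S-scale (Rousseeuw and Yohai, 1984) among the candidate models. Let its loss $\rho_0$ satisfy (A1), and let $b_0$ be its tuning constant. Assume (A4) and (A5), and let $e$ have a fixed distribution independent of $x$. Suppose that some shift $\tilde e$ of $e$ satisfies (A2) for $\rho_0$, with $E\rho_0(\tilde e)=b_0$.

Apply Lemma 1(d) below to $\rho_0$, with $\tau=1\pm M/\sqrt n$. The smallest mean loss at scale $\sigma/\tau$ is
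$$\frac1n\sum_i\rho_0(\tau\tilde e_i)+O_p(\Lambda/n)=b_0\pm\frac M{\sqrt n}E[\tilde e\rho_0'(\tilde e)]+O_p(n^{-1/2}),$$
where the asymptotic bound on the remainder does not depend on $M$. The expectation is positive and the loss is monotone in the scale. Hence $\hat\sigma/\sigma-1=O_p(n^{-1/2})$, as (A3) requires.

### 5.3 Example – The price of few bootstrap samples

Consider $Q^{\rm pe}$ in the setting of Theorem 2, with $q\to\infty$. For $B=\infty$ the critical value of $n/m$ is $2\log q$, so $m=o(n)$ is no longer enough. For $B\sim b\log q$ it is $b(e^{2/b}-1)\log q$, which is about $6.4\log q$ for $b=1$. For fixed $B$, consistency holds exactly when $q(m/n)^{B/2}\to0$.

## 6 Conclusions

Under (A1)–(A5), the FRB criteria can select consistently among polynomially many covariates using a bounded number of shared bootstrap samples. That number depends on $m$ in a way that is not monotone, and heteroscedasticity can increase it.

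Theorems 1–3 assume sub-Gaussian covariates, so they do not cover arbitrary leverage points. We do not claim that $\Lambda^3=o(m)$ is necessary, and Theorem 3 leaves the cases of equality open.

## 7 Appendix

Write $P_n$ and $P^*$ for averages over the data and over one bootstrap sample. Matrix norms are operator norms. The symbols $\lesssim$ and $O(\cdot)$ are uniform over models and bootstrap samples, for large $n$. Put
$$\eta=\sqrt{\Lambda/n}\ \le\ \varepsilon=\sqrt{\Lambda/m},\qquad\tau=\sigma/\hat\sigma.$$
Thus $\Delta=n(\eta\varepsilon^2+\varepsilon^4)$ in the proportional case, and $\Delta=n\varepsilon^3$ otherwise.

Represent a coefficient vector $b$, padded with zeros, by $u=(b-\beta)/\hat\sigma$. Its standardized residual is $r(u)=\tau e-x^\top u$, and its mean loss is $\ell(u)=P_n\rho(r(u))$. Let $\hat u_\alpha$ and $\hat u_\alpha+T_\alpha$ represent $\hat\beta_\alpha$ and $\hat\beta^{R*}_\alpha$, and write $\hat u_0,T_0$ when $\alpha=\alpha_0$. Define
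$$H_n(u)=P_n\psi'(r(u))xx^\top,\quad W_n(u)=P_nw(r(u))xx^\top,\quad G(u)=(P^*-P_n)\psi(r(u))x,$$
and define $H^*(u),W^*(u)$ with $P^*$ in place of $P_n$. By (2) and (4), for a correct model,
$$T_\alpha=H_n^{-1}W_n(W^*)^{-1}G,\tag{6}$$
with all factors restricted to $\alpha$ and evaluated at $\hat u_\alpha$. Finally, let
$$S=\sqrt n\,P_n\psi(e)x,\qquad X=(P^*-P_n)\psi(e)x,\qquad\xi=\sqrt m\,X.$$

By (A1), $w(t)=\int_0^1\psi'(rt)\,dr$ is Lipschitz and $w\ge\max(\psi',0)$. By (A2), $E[\psi(e)\mid x]=0$ and $E[\psi'(e)\mid x]\ge2c$. Hence, on any $2K$ coordinates, the matrices
$$H=E\psi'(e)xx^\top,\qquad W=Ew(e)xx^\top,\qquad V=E\psi(e)^2xx^\top$$
have eigenvalues in $[c,C]$. Lemmas 1–4 assume (A1)–(A5), except that Lemma 1 does not use (A3).

**Lemma 1** *There are events $\Omega_n$, determined by the data and with $P(\Omega_n)\to1$, on which the following hold. The bounds are uniform over $|\tau-1|\le\eta$, sets $J$ of at most $2K$ coordinates, and $u,v\in\mathbb R^J$ with $\|u\|\le1=\|v\|$. All vectors and matrices are restricted to $J$.*

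*(a) $\max_i\|x_i\|^2\lesssim\Lambda$ and $P_n(x^\top v)^4\lesssim1$. The matrices $H_n,W_n$ are $O(1)$-Lipschitz in $(\tau,u)$.*

*(b) The differences $H_n(u)-E\psi'(e-x^\top u)xx^\top$, $W_n(0)-W$ and $P_n\psi(e)^2xx^\top-V$ are $O(\eta)$.*

*(c) $\|S\|^2\lesssim\Lambda$ and $-\nabla\ell(0)=S/\sqrt n+(\tau-1)E[e\psi'(e)x]+O(\eta^2)$.*

*(d) For all $u\in\mathbb R^J$, of any norm, $\ell(u)-\ell(0)\ge c\min(\|u\|^2,1)-C\eta^2$.*

*(e) With conditional probability at least $1-n^{-4}$, a bootstrap sample is regular, in the following sense: $W^*$ is $O(1)$-Lipschitz in $(\tau,u)$; the quantities $H^*(u)-H_n(u)$, $W^*(u)-W_n(u)$ and $X$ are $O(\varepsilon)$; $G$ is $O(\varepsilon)$-Lipschitz in $u$; and $G(0)=X+O(\eta\varepsilon)$.*

**Proof.** By (A4), $\max_{i,j}x_{ij}^2\le C\log(np)$ with probability tending to one. Truncating $x$ at this level changes the expectations below by $O(1/n)$. Consider the functions
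$$f(\tau e-x^\top u)(x^\top v)^2\quad(f=\psi',w,\psi^2),\qquad\psi(e)x^\top v,\qquad e\psi'(\tau e)x^\top v.$$
After truncation they are bounded by $C\Lambda$, have bounded variances, and are $O(\Lambda^2)$-Lipschitz in $(\tau,u,v)$. An $n^{-3}$-net of the parameters, over all $J$, has at most $e^{C\Lambda}$ points. Bernstein's inequality on this net gives a uniform deviation $|P_n-E|\lesssim\eta+\Lambda^2/n\lesssim\eta$. For $(x^\top v)^4$, whose bound and variance are $O(\Lambda^2)$, it gives a deviation $O((\Lambda^3/n)^{1/2})=o(1)$.

Given the data, the same argument applies to $P^*-P_n$ with $m$ in place of $n$, because $P_n(x^\top v)^4\lesssim1$ controls the variances. The exceptional probability can be made at most $e^{-4\Lambda}\le n^{-4}$.

Each $f$ is Lipschitz with bounded support, so
$$|f(\tau e-x^\top u)-f(\tilde\tau e-x^\top\tilde u)|\lesssim|x^\top(u-\tilde u)|+|\tau-\tilde\tau|(1+|x^\top u|).$$
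Together with Hölder's inequality and the fourth moment bounds, this gives (a), (b) and the Lipschitz property of $W^*$. Part (c) and the rest of (e) follow from $\psi(\tau e)-\psi(e)=\int_1^\tau e\psi'(te)\,dt$ and $\nabla G=H_n-H^*$.

For (d) we use the Vapnik–Chervonenkis inequality: over a class of sets with shatter coefficient $N_n$,
$$P(\sup|P_n-P|>t)\le8N_ne^{-nt^2/32}$$
(Devroye, Györfi and Lugosi, 1996, Theorem 12.5). The upper level sets of $\rho(e-x^\top u)$ are unions of two half-spaces in the variables $(e,x_J)$, so $N_n\le e^{C\Lambda}$. Also, $\sup_t|\rho(\tau t)-\rho(t)|\lesssim\eta$. By (A2), (A4) and the Paley–Zygmund inequality,
$$\ell(u)-\ell(0)\ge c\min(\|u\|^2,1)-C\eta.$$
This proves (d) outside any ball of fixed radius. On a small enough such ball, $H_n\ge cI$ by (a) and (b), while $\nabla\ell(0)=O(\eta)$. Taylor's formula proves (d) there. ∎

By (A3) and (d), we may shrink $\Omega_n$ so that $|\tau-1|\le\eta$ and $\hat u_\alpha$ lies in this last ball for all correct $\alpha$. Then $\hat u_\alpha$ minimizes $\ell$ over the ball within model $\alpha$, and $\hat u_\alpha=O(\eta)$.

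For a correct model $\alpha=\alpha_0\cup D$, with $D$ disjoint from $\alpha_0$ and $k=|D|\ge1$, we now change coordinates. Replace $x_\alpha$ by $z=(z_0,z_D)$ through a block triangular linear map, with $z_0$ depending only on $x_{\alpha_0}$, so that $H=I$ on $\alpha$. Fitted values do not change, and norms change by bounded factors. Subscripts $0$ and $D$ on vectors and matrices denote blocks in these coordinates, while $\hat u_0$ and $T_0$ keep their meaning. In the proportional case $W=\gamma I$. Under (G), $z_j=g_j/\{E\psi'(e)\}^{1/2}$. Put
$$h=-\nabla_D\ell(\hat u_0),\qquad Y=\ell(\hat u_\alpha+T_\alpha)-\ell(\hat u_0+T_0),\qquad F_j=\sqrt m\,(P^*-P_n)w(e)z_0z_j.$$

**Lemma 2** *On $\Omega_n$, for regular bootstrap samples:*

*(a) $h=S_D/\sqrt n+(\tau-1)E[e\psi'(e)z_D]+O(\eta^2)$, and $0\le\ell(\hat u_0)-\ell(\hat u_\alpha)=\frac12\|h\|^2+O(\eta^3)$.*

*(b) $Y=\frac12\|X_D\|^2-\frac12\|h\|^2+O(\varepsilon^3)$.*

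*(c) In the proportional case the remainder in (b) is $O(\varepsilon^2\|X_D\|+\varepsilon^4+\eta\varepsilon^2)$.*

*(d) Under (G), let $D=\{j\}$ and $d_j=F_j^\top\xi_0/(\gamma m)$. If $X_j=O(\varepsilon^2)$, then*
$$Y\le\tfrac12(X_j-2d_j)^2-\tfrac12d_j^2+O(\varepsilon^5+\eta\varepsilon^3+\varepsilon^2|h|).$$

**Proof.** (a) Within distance $O(\eta)$ of the origin, $H_n=I+O(\eta)$. Since $\hat u_0$ has zero $D$-block, Lemma 1(c) gives the formula for $h$, and $h=O(\eta)$. From $\nabla\ell(\hat u_0)=-(0,h)$ and $\nabla\ell(\hat u_\alpha)=0$ we get
$$\hat u_\alpha-\hat u_0=(0,h)+O(\eta\|h\|).\tag{7}$$
Taylor's formula at $\hat u_\alpha$ completes (a).

(b) By (6), $T_\alpha=X+O(\varepsilon^2)$. Hence
$$\ell(\hat u_\alpha+T_\alpha)-\ell(\hat u_\alpha)=\tfrac12\|X\|^2+O(\varepsilon^3).\tag{8}$$
The same holds for $\alpha_0$, with $X_0$ in place of $X$. Subtract and use (a).

(c) Evaluate $H_n,W_n,W^*,G$ at $\hat u_0$, on all coordinates of $\alpha$. Let
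$$U=\gamma(W^*)^{-1}G,\qquad U^0=\gamma(W^*_{00})^{-1}G_0,\qquad\Gamma=\gamma^{-1}W^*_{D0},\qquad d=\Gamma X_0.$$
Then $W^*=\gamma I+O(\varepsilon)$, $\Gamma=O(\varepsilon)$, $d=O(\varepsilon^2)$ and $G=X+O(\eta\varepsilon)$. The two block rows of $W^*U=\gamma G$ give
$$U_0-U^0=-\Gamma^\top U_D+O(\varepsilon^2\|U_D\|),\qquad U_D=X_D-d+O(\varepsilon\|U_D\|+\varepsilon^3+\eta\varepsilon).\tag{9}$$

The matrix $N=\gamma^{-1}H_n^{-1}W_n$ equals $I+O(\eta)$. The first block row of $H_nN=W_n/\gamma$ shows that $N_{00}=\gamma^{-1}H_{n,00}^{-1}W_{n,00}+O(\eta^2)$. Hence the nonzero block of $T_0$ is $N_{00}U^0+O(\eta^2\varepsilon)$. By (6), (7) and the Lipschitz bounds, $T_\alpha=NU+O(\varepsilon\|h\|)$. Therefore $v=(\hat u_\alpha+T_\alpha)-(\hat u_0+T_0)$ has blocks
$$v_0=-\Gamma^\top U_D+O\big((\varepsilon^2+\eta)\|U_D\|+\varepsilon\|h\|+\eta^2\varepsilon\big),\qquad v_D=h+U_D+O(\eta\varepsilon).$$

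The gradient of $\ell$ at $\hat u_0+T_0$ is $-(0,h)+\bar HT_0$, where $\bar H=\int_0^1H_n(\hat u_0+rT_0)\,dr=I+O(\varepsilon)$. Its blocks are $X_0+O(\varepsilon^2)$ and $f-h$, with $f=(\bar HT_0)_D=O(\varepsilon^2)$. Taylor's formula gives
$$Y=(X_0+O(\varepsilon^2))^\top v_0+(f-h)^\top v_D+\tfrac12\|v\|^2+O(\varepsilon\|v\|^2).$$
Substitute $v_0$ and $v_D$, using $\frac12\|v_D\|^2-h^\top v_D=\frac12\|v_D-h\|^2-\frac12\|h\|^2$. This yields
$$\begin{aligned}Y={}&\tfrac12\|U_D\|^2-\tfrac12\|h\|^2-d^\top U_D\\&+O\big(\varepsilon\|U_D\|^2+(\varepsilon^3+\eta\varepsilon+\|f\|)\|U_D\|+\varepsilon^2\|h\|+\eta^2\varepsilon^2+\eta\varepsilon\|f\|\big).\end{aligned}\tag{10}$$
Since $U_D=X_D+O(\varepsilon^2)=O(\varepsilon)$, part (c) follows.

(d) Under (G), $E\psi'(e-z_0^\top u)z_jz_0=0$ for every $u$. So $f=O(\eta\varepsilon)$ by Lemma 1(b). Also $\Gamma^\top=F_j/(\gamma\sqrt m)+O(\eta)$, whence $d=d_j+O(\eta\varepsilon)$. If $X_j=O(\varepsilon^2)$, then (9) gives $U_j=X_j-d_j+O(\varepsilon^3+\eta\varepsilon)=O(\varepsilon^2)$. Insert this in (10). ∎

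**Lemma 3** *With probability tending to one, $Q(\alpha)>Q(\alpha_0)$ for all incorrect $\alpha\in\mathcal A$. Moreover, with probability tending to one, for all correct $\alpha\ne\alpha_0$ in $\mathcal A$ and all $\zeta\in(0,1)$,*
$$Q(\alpha)-Q(\alpha_0)=\frac\lambda2\operatorname{ave}\|\xi_D\|^2-\frac\nu2n\|h\|^2+\delta k+R,\qquad|R|\le\zeta\lambda\operatorname{ave}\|\xi_D\|^2+\frac{C\Delta}\zeta.\tag{11}$$

**Proof.** By Markov's inequality, the proportion of irregular samples is at most $n^{-3}$ with conditional probability at least $1-1/n$. For any sample, $nY$, $\lambda\|\xi_D\|^2$ and $n\|h\|^2$ are $O(n\Lambda)$. Irregular samples therefore contribute $O(\Lambda/n^2)=O(\Delta)$. For regular samples, use Lemma 2 and
$$Cn\varepsilon^2\|X_D\|\le\zeta\lambda\|\xi_D\|^2+C^2n\varepsilon^4/\zeta.$$
This proves (11).

Every fit of an incorrect model is represented by some $u$ supported on $\alpha\cup\alpha_0$ with $\|u\|\ge\tau\beta_*$. By Lemma 1(d),
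$$Q(\alpha)-\nu n\ell(0)\ge cn\beta_*^2-C\Lambda.$$
On the other hand, $\ell(\hat u_0)\le\ell(0)$, $E_*\|\xi_0\|^2\lesssim s$ and $n\varepsilon^3=o(\lambda)$. So (8) gives $Q(\alpha_0)-\nu n\ell(0)\le O_p(s\lambda)+s\delta$. Now use (A5). ∎

**Proof of Theorem 1.** Fix $t'\in(t,1)$, and then $\zeta>0$ so small that
$$t'(1+\zeta)<(1-\zeta)^3,\qquad(1-\zeta)(1-2\zeta)t'\ge t.$$
Let $\theta'=t'/\{2\nu\kappa_+(1+\Delta)\}$ and
$$\Psi_D=\theta'\Big\{\frac\nu2(1+\zeta)\|S_D\|^2-\frac\lambda2(1-2\zeta)\operatorname{ave}\|\xi_D\|^2-\delta k\Big\}.$$
By Lemma 2(a), $n\|h\|^2\le(1+\zeta)\|S_D\|^2+O_p(1)$ uniformly in $D$. Moreover, $\theta'(1+\Delta)\lesssim1$. So, by (11), $Q(\alpha)\le Q(\alpha_0)$ implies $\Psi_D\ge-O_p(1)$, with a bound that is the same for all $D$. It is therefore enough to show that
$$\sum_DE[1_{\Omega_n}e^{\Psi_D}]\to0.\tag{12}$$

*The data term.* For a unit vector $v$, the variable $\psi(e)v^\top z_D$ is centered and sub-Gaussian, with variance in $[2\kappa_-,2\kappa_+]$. Bernstein's inequality on a $\zeta$-net of the unit sphere gives
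$$P(\|S_D\|^2>r)\le(3/\zeta)^k\exp\{-(1-\zeta)^3r/(4\kappa_+)\},\qquad0\le r\le C\Lambda.$$
Since $\theta'\nu(1+\zeta)/2\le t'(1+\zeta)/(4\kappa_+)$, integration yields
$$E\big[1_{\Omega_n}\exp\{\theta'\nu(1+\zeta)\|S_D\|^2/2\}\big]\le C^k.\tag{13}$$

*The bootstrap term.* On $\Omega_n$, the variable $\psi(e)v^\top z_D$ has empirical variance at least $2\kappa_--C\eta$ and a bounded empirical third absolute moment. Expand the characteristic function of one centered draw to second order and take its $m$th power. This gives
$$|E_*e^{iu^\top\xi_D}|\le\exp\{-(1-\zeta)\kappa_-\|u\|^2\},\qquad\|u\|\le c\sqrt m.$$
Let $B<\infty$, $A=(1-2\zeta)\theta'\lambda/B$, and let $g\sim N(0,I_k)$ be independent of everything else. Then
$$E_*e^{-A\|\xi_D\|^2/2}=E_gE_*e^{i\sqrt A\,g^\top\xi_D}\le\{1+2(1-\zeta)\kappa_-A\}^{-k/2}+P(A\chi_k^2>c^2m).$$
The first term on the right is at least $e^{-C\Lambda}$. Since $\Delta\ge n\varepsilon^4$, we have $A\lesssim m/(B\Lambda^2)$, so the second term is at most $2^{k/2}e^{-cB\Lambda^2}$. As $\Lambda\to\infty$, the ratio of the second term to the first is $o(1/B)$, uniformly in $B$. The bootstrap samples are conditionally independent, so
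$$E_*\exp\Big\{-\frac{(1-2\zeta)\theta'\lambda}2\operatorname{ave}\|\xi_D\|^2\Big\}\le2\{1+2(1-\zeta)\kappa_-A\}^{-kB/2}.\tag{14}$$
For $B=\infty$, the limiting form of (14) follows from $E_*\|\xi_D\|^2\ge2(1-\zeta)\kappa_-k$.

By (13), (14) and the choice of $\zeta$, each term of (12) is at most $2(Ce^{-I_n(t)})^k$. There are at most $q^k$ sets of size $k$. The sum is thus bounded by $2\sum_{k\ge1}(Cqe^{-I_n(t)})^k\to0$. ∎

Under (G) or (H), let $\mathcal G$ be generated by the bootstrap indices and all sampled variables other than the $g_j$, $j\notin\alpha_0$. Let $\varphi=(\psi(e),w(e)z_0^\top)^\top$ and $\Phi=E\varphi\varphi^\top$. A subscript $b$ refers to the $b$th bootstrap sample.

**Lemma 4** *Assume (G) or (H), and let $B<\infty$. Given $\mathcal G$, the vectors*
$$\big(\sqrt n\,P_n\psi(e)g_j,\ \sqrt m\,(P_b^*-P_n)\varphi g_j,\ b\le B\big),\qquad j\notin\alpha_0,$$
*are i.i.d. centered Gaussian. Their covariance matrix is $\operatorname{diag}(E\psi(e)^2,\Phi,\dots,\Phi)+O_p(Bs/\sqrt m)$, and the eigenvalues of $\Phi$ lie in $[c,C]$. Moreover, $P(\|\xi_0\|<1/\log n)\to0$.*

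**Proof.** The vectors are the images of independent Gaussian columns under one $\mathcal G$-measurable linear map.

Let $\Pi$ be a product of two coordinates of $\varphi$, so that $E\Pi^2\lesssim1$. Let $i_{bl}$ be the $l$th index of sample $b$. The corresponding covariance entry for samples $b,b'$ is $m^{-1}\sum_{l,l'}\mathcal K(i_{bl},i_{b'l'})$, where
$$\mathcal K(i,i')=\sum_{r=1}^n\big(1_{\{i=r\}}-n^{-1}\big)\big(1_{\{i'=r\}}-n^{-1}\big)\Pi_r.$$
For independent uniform indices, $\mathcal K$ has mean zero in each argument and second moment at most $P_n\Pi^2/n$. Hence pairs of distinct draws contribute $O(n^{-1/2})$ in $L^2$. The other terms occur only for $b=b'$, and they contribute
$$(1-2/n)P_b^*\Pi+P_n\Pi/n=E\Pi+O(m^{-1/2})\quad\text{in }L^2.$$
The entries involving the first coordinate are $P_n\psi(e)^2$ and $\sqrt{m/n}\,(P_b^*-P_n)\Pi$, whose errors obey the same bound. Summing the squared errors proves the covariance estimate.

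Conditioning on $x$ shows that the $L^2$ norm of $t\psi(e)+w(e)z_0^\top v$ is at least $c\|v\|$. By the triangle inequality it is also at least $c|t|-C\|v\|$. So $\Phi\ge cI$, and $\Phi\le CI$ is immediate.

Finally, $\|\xi_0\|\gtrsim|\sqrt m(P^*-P_n)\psi(e)|$, because $\alpha_0$ contains the intercept. The last claim follows from the Berry–Esseen theorem applied conditionally on the data. ∎

**Proof of Theorem 2.** Here $\Delta\le n^{-c+o(1)}$ and $E[e\psi'(e)z_D]=0$. Thus $n\|h\|^2=\sum_{j\in D}S_j^2+O(\Delta)$.

Put $\bar\xi_j^2=\operatorname{ave}\xi_j^2$ if $B\le n^{1/10}$, and $\bar\xi_j^2=2\kappa$ otherwise. In the second case, $\operatorname{ave}\xi_j^2=2\kappa+O(n^{-1/30})$ for all $j$, with probability tending to one. Indeed, $E_*\xi_j^2=2\kappa+O(\eta)$, Hoeffding's inequality applies to $\xi_j^21_{\rm regular}\lesssim\Lambda$, and irregular samples contribute $O(m\Lambda n^{-3})$.

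Take $\zeta=n^{-c/2}$ in (11), and let $\omega=n^{-c'}$ with $c'>0$ small. With probability tending to one, every difference $Q(\alpha_0\cup D)-Q(\alpha_0)$ lies between $\sum_{j\in D}A_j^-$ and $\sum_{j\in D}A_j^+$, where
$$A_j^\pm=(1\pm\omega)\lambda\bar\xi_j^2/2-\nu S_j^2/2+\delta\pm\omega.$$
Incorrect models are excluded by Lemma 3, and every $\alpha_0\cup\{j\}$ is a candidate. Hence
$$P(\text{all }A_j^->0)-o(1)\le P(\hat\alpha=\alpha_0)\le P(\text{all }A_j^+\ge0)+o(1).\tag{15}$$
Given $\mathcal G$, the $A_j^\pm$ are i.i.d. over $j$. We claim that, on $\mathcal G$-measurable events of probability tending to one,
$$P(A_j^\pm\le0\mid\mathcal G)=(1+o(1))\pi_n+o(1/q),\tag{16}$$
and likewise with strict inequality.

Let $\bar F(x)=P(\chi_1^2>x)$ and $\Xi=(\lambda\chi_B^2/B+\delta/\kappa)/\nu$, so that $\pi_n=E\bar F(\Xi)$.

Suppose first that $B\le n^{1/10}$. By Lemma 4, the covariance matrix of $(S_j,\xi_{1j},\dots,\xi_{Bj})$ lies between $2\kappa(1\mp n^{-1/8})I$. Since $Bn^{-1/8}\to0$, its density lies between the two corresponding spherical normal densities, up to factors $1+o(1)$.

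Suppose next that $B>n^{1/10}$. Then only $S_j$ is random, and its variance is $2\kappa+O(\eta)$. Also, $\chi_B^2/B=1+O(n^{-1/30})$ outside an event of probability $o(1/q)$.

In both cases the left side of (16) is bounded above and below by expressions of the form
$$(1+o(1))\,E\bar F\big((1+O(\omega))\Xi+O(\omega)\big)+o(1/q).$$
If $\Xi\le8\Lambda$, the argument of $\bar F$ moves by $O(\omega\Lambda)$. This changes $\bar F$ by a factor $1+o(1)$, because the hazard rate of $|N(0,1)|$ at $r$ is $O(1+r)$ and $\Lambda=n^{o(1)}$. If $\Xi>8\Lambda$, both values are at most $e^{-2\Lambda}=o(1/q)$. This proves (16).

Finally, $|(1-\pi)^q-(1-\pi')^q|\le q|\pi-\pi'|e^{-(q-1)\min(\pi,\pi')}$. So (15) and (16) give the result. ∎

**Proof of Theorem 3.** We have $\Lambda=n^{o(1)}$. The ratio $\lambda/(1+\Delta)$ equals $n^{\min(\mu,1-\mu)+o(1)}$ in the proportional case, and $n^{\min(\mu/2,1-\mu)+o(1)}$ otherwise. Theorem 1 therefore gives all the consistency statements.

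Under (G) with $\mu>1/2$, Theorem 2 applies to $Q^{\rm pe}$, with $\pi_n$ of exact order $\lambda^{-B/2}$. This gives the failures in that range.

Two cases remain. As $B$ is fixed, we may assume that all $B$ samples are regular and that $1/\log n\le\|\xi_{b0}\|\lesssim\sqrt\Lambda$ for all $b$. By Lemma 2(a), both criteria satisfy
$$Q(\alpha_0\cup\{j\})-Q(\alpha_0)\le n\operatorname{ave}Y+\delta.\tag{17}$$
Let $\omega=n^{-c'}$, with $c'>0$ small.

*Design (G), with $\mu\le1/2$ and $B\mu<2a$.* Let $\mathcal E_j$ be the event that $|S_j|\le\omega$ and, for every $b$,
$$1\le F_{bj}^\top\xi_{b0}/\|\xi_{b0}\|\le2,\qquad|X_{bj}-2d_{bj}|\le d_{bj}/2.$$
On it, $c/(m\log n)\le d_{bj}\lesssim\varepsilon^2$.

By Lemma 4, the $2B+1$ variables $S_j$, $\xi_{bj}$ and $F_{bj}^\top\xi_{b0}/\|\xi_{b0}\|$ are conditionally centered Gaussian, with covariance eigenvalues in $[c,C]$. The event $\mathcal E_j$ describes a bounded set of volume at least $c\,\omega(\sqrt m\log n)^{-B}$. Hence
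$$qP(\mathcal E_j\mid\mathcal G)\ge n^{a-B\mu/2-c'+o(1)}\to\infty.$$
By conditional independence, some $\mathcal E_j$ occurs with probability tending to one.

For this $j$ we have $|h|\lesssim\omega/\sqrt n+\eta^2$. Lemma 2(d) gives, for every $b$,
$$Y\le-\frac{c}{(m\log n)^2}+\frac{n^{o(1)}}{m^2}\Big(\frac1{\sqrt m}+\sqrt{\frac mn}+\frac{\omega m}{\sqrt n}\Big)\le-\frac{c}{2(m\log n)^2}.$$
So (17) is negative if $\delta=0$, and also if $\mu<1/2$ and $\delta=n^{o(1)}$.

*Design (H), with $\mu\le2/3$ and $B\mu<4a$.* On the model $\{1,j\}$, $W$ is a fixed $2\times2$ matrix, the same for all $j$. The variable $z_j$ is proportional to $g_j+g_0-E[\psi'(e)g_0]/E\psi'(e)$. The condition on the variances in (H) says exactly that $W_{0j}\ne0$.

Let $\Theta=(P^*-P_n)w(e)zz^\top=O(\varepsilon)$, so that $F_j=\sqrt m\,\Theta_{0j}$. By (6) and Lemma 1,
$$T_\alpha=X-\Theta W^{-1}X+O(\varepsilon^3+\eta\varepsilon),\qquad T_0=(X_0-\Theta_{00}X_0/W_{00},\,0)+O(\varepsilon^3+\eta\varepsilon).$$
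Put
$$M_j=(W^{-1})_{j0}F_j+\{(W^{-1})_{00}-1/W_{00}\}\sqrt m\,\Theta_{00}.$$
Let $\mathcal E_j$ now be the event that $|\xi_{bj}|\le\omega m^{-1/4}$ and $1\le M_{bj}\le2$ for every $b$.

The vector $(\xi_{bj},F_{bj})_{b\le B}$ is a fixed multiple of the corresponding Gaussian vector in Lemma 4, plus a shift. This shift and $\sqrt m\,\Theta_{00}$ are $\mathcal G$-measurable, are $O_p(1)$, and do not depend on $j$. Since $(W^{-1})_{j0}\ne0$, with probability tending to one,
$$P(\mathcal E_j\mid\mathcal G)\ge(\omega m^{-1/4})^B/\log n.$$
For small $c'$, some $\mathcal E_j$ therefore occurs with probability tending to one.

On $\mathcal E_j$, taking $c'<\mu/4$, we have $T_\alpha-T_0=O(\omega m^{-3/4})$. The first coordinate of this difference is
$$-X_0M_j/\sqrt m+O(\varepsilon\omega m^{-3/4}+\eta\varepsilon).$$
Let $\mathcal R(u)=E[\rho(e-z^\top u)-\rho(e)]$. By Taylor's formula and Lemma 1,
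$$\ell(\hat u_\alpha+T_\alpha)-\ell(\hat u_\alpha)=\mathcal R(T_\alpha)+O(\eta\varepsilon^2),$$
and likewise for $\alpha_0$. Also, $\ell(\hat u_\alpha)\le\ell(\hat u_0)$ and $\nabla\mathcal R(T_0)=(X_0,0)+O(\varepsilon^2)$. Expanding $\mathcal R$ at $T_0$ gives, for every $b$,
$$Y\le-\frac{\xi_0^2M_j}{m^{3/2}}+O\big(\varepsilon^2\omega m^{-3/4}+\omega^2m^{-3/2}+\eta\varepsilon^2\big)\le-\frac1{2m^{3/2}\log^2n}.$$
So (17) is negative if $\delta=0$, and also if $\mu<2/3$ and $\delta=n^{o(1)}$. ∎

**Proof of Theorem 4.** The Vapnik–Chervonenkis argument in Lemma 1 uses no moments. It shows that $\ell(u)-\ell(0)$ is bounded away from zero outside any neighborhood of $0$, with probability tending to one. Thus $Q(\alpha)-\nu n\ell(0)\ge cn$ for incorrect models, and $\hat u_\alpha=o_p(1)$ for correct ones.

The uniform law of large numbers, with envelope $C\|x\|^2$, gives $H_n(u)\to H$ and $W_n(u)\to W\ge H$ in probability whenever $(\tau,u)\to(1,0)$. Also, $E\psi(e)x=0$ and $|\psi(\tau e)-\psi(e)|\lesssim|\tau-1|$, so $\nabla\ell(0)=O_p(n^{-1/2})$. Hence, for correct models,
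$$\hat u_\alpha=O_p(n^{-1/2}),\qquad n\{\ell(\hat u_\alpha)-\ell(0)\}=O_p(1).$$

Fix a correct $\alpha$, use the coordinates $z$, and let $Z_\alpha=m\{\ell(\hat u_\alpha+T_\alpha)-\ell(\hat u_\alpha)\}$. We show that
$$E_*\big|Z_\alpha-\tfrac12\|\xi\|^2\big|=o_p(1).\tag{18}$$
For i.i.d. data with finite variance, the centered and scaled bootstrap mean is almost surely conditionally asymptotically normal as $m,n\to\infty$ (Bickel and Freedman, 1981). So $\xi$ has conditional limit $N(0,V)$. Since $E_*\|\xi\|^2\to\operatorname{tr}V$, the variables $\|\xi\|^2$ are conditionally uniformly integrable. Moreover,
$$E_*\|\sqrt m\,G(\hat u_\alpha)-\xi\|^2\le P_n\{\psi(r(\hat u_\alpha))-\psi(e)\}^2\|z\|^2=o_p(1).$$
Truncating $z$ and applying Chebyshev's inequality shows that $W^*(\hat u_\alpha)\to W$ in probability. By (6) and Taylor's formula, $Z_\alpha-\frac12\|\xi\|^2\to0$ in probability.

To pass to expectations, choose $M$ so that $Ew(e)zz^\top1_{\{\|z\|\le M\}}$ is positive definite. Since $w\ge0$, Hoeffding's inequality shows that $W^*(\hat u_\alpha)\ge cI$ except with conditional probability $Ce^{-cm}$. When this bound holds, $|Z_\alpha|\lesssim m\|T_\alpha\|^2\lesssim m\|G(\hat u_\alpha)\|^2$. When it fails, $|Z_\alpha|\lesssim m$, because $\rho$ is bounded. Uniform integrability now gives (18).

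By Markov's inequality, (18) implies that, whatever $B$ is,
$$Q(\alpha_0\cup D)-Q(\alpha_0)=\lambda\{\tfrac12\operatorname{ave}\|\xi_D\|^2+o_p(1)\}+\delta k+O_p(1).$$
If an average of nonnegative terms is at most $r$, then at least half of the terms are at most $2r$. So
$$P(\operatorname{ave}\|\xi_D\|^2\le r)\le2P(\|\xi_D\|^2\le2r).$$
As $\xi_D$ has a nondegenerate normal limit, the average is bounded away from zero in probability. Since $\lambda+\delta\to\infty$, every larger correct model is rejected with probability tending to one.

Finally, $Q(\alpha_0)-\nu n\ell(0)=O_p(\lambda+\delta)=o_p(n)$, so the incorrect models are rejected too. ∎
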